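# The Price of a Continuous Change of Variables in Meta-Learning Is Θ(log²d / d)

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaNCoV learns a prior by passing a Gaussian vector through a possibly non-injective map, and solves each task by maximum a posteriori estimation of the latent vector. The map is known to be universal for distributions. This paper asks whether the resulting *learner* is universal: can it attain the Bayes risk of every task distribution? The question is answered for Gaussian location tasks in $\mathbb R^d$. Every continuous map induces a regularizer with connected sublevel sets, and non-injective maps achieve the same infimal risk as diffeomorphisms. The worst-case excess over the Bayes risk is positive in every dimension, and equals $1/2$ when $d=1$. It nevertheless vanishes as $d$ grows: over all priors with finite second moment, the worst-case excess, summed over the $d$ coordinates, is of order exactly $(\log d)^2/d$. In contrast, a map that reproduces the prior exactly can incur an excess of order $d$.

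## 1 Introduction

Meta-learning uses many related tasks to build a prior, which then compensates for the shortage of data in a new task. Common choices, such as Gaussian and Laplace priors, have a fixed unimodal shape. Zhang, Sadeghi and Giannakis [1] proposed to replace them with a non-injective change of variables (NCoV), under which the task parameter is $f(Z)$ for a Gaussian vector $Z$. They supported this choice with universal approximation results for distributions.

Their algorithm, MetaNCoV, does not use the density of $f(Z)$, which is intractable. It minimizes the training loss of $f(z)$ plus $|z|^2/2$, and it trains $f$ on validation loss. Universality for distributions therefore does not determine what the algorithm can learn.

Gaussian location tasks isolate this issue. For them, Gribonval [2] showed that the Bayes estimator is a penalized least-squares estimator for a suitable regularizer. Any remaining loss is thus caused by the change of variables. There is reason to expect one: Asim et al. [3] observed that a continuous invertible generator joins the modes of a distribution by bridges of high latent likelihood. The error formulas for such latent estimators in [3, 4] concern linear generators and Gaussian signals, where no bridges arise.

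This paper determines the cost of the bridges for arbitrary maps and priors. There are three results.

- i) Continuous maps from any latent dimension, one-layer Sylvester NCoVs, and smooth diffeomorphisms all have the same infimal risk.
- ii) For $d=1$, the excess over the Bayes risk has an explicit formula for every prior, and its supremum is $1/2$.
- iii) In dimension $d$, the supremum is of order $\log^2(d+1)/d$. The upper bound does not depend on the number, weights, or locations of the modes.

The third is the main result. Proofs of the theorems are in Appendices A–C, and further related work is in Appendix D.

## 2 Problem setup

Let $\mathcal P_d$ be the set of probability measures on $\mathbb R^d$ with finite second moment. A task has parameter $X\sim\pi\in\mathcal P_d$ and training datum
$$Y=X+G,$$
where $G\sim\mathcal N(0,I_d)$ is independent of $X$. Tasks with $n$ samples of noise variance $\eta^2$ reduce to this model by averaging and rescaling, which multiplies all risks below by $\eta^2/n$.

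Throughout, $B_r$ is the closed ball of radius $r$ about the origin, $\varphi$ is the density of $G$, and $\bar\Phi$ is the standard normal tail function. A unit vector $u$ is fixed. The letters $c,C$ in bounds denote positive absolute constants.

For a continuous $f:\mathbb R^k\to\mathbb R^d$, the task-level problem of MetaNCoV [1, Eq. (10b)] is
$$M_f(y):=\min_z\ \tfrac12|y-f(z)|^2+\tfrac12|z|^2. \tag{1}$$
Its output is $\hat x_f(y)=f(z^*)$, where $z^*$ is a minimizer. At the population level, minimizing validation loss amounts to minimizing $\mathbb E|\hat x_f(Y)-X|^2$ over $f$. The maps used in [1] are the Sylvester NCoVs
$$f(z)=z+\mathbf A\sigma(\mathbf Bz+\mathbf c). \tag{2}$$
Here $\sigma$ is a fixed continuous function with limits $0$ at $-\infty$ and $1$ at $+\infty$, applied entrywise, and the width is arbitrary.

Call $M:\mathbb R^d\to\mathbb R$ a *potential* if $|y|^2/2-M(y)$ is convex. Potentials are differentiable almost everywhere (a.e.), and $M_f$ is one. Wherever a minimum of smooth functions is differentiable, its gradient equals that of any function attaining the minimum. Hence, a.e.,
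$$\hat x_f(y)=y-\nabla M_f(y),\qquad |\nabla M_f(y)|\le|y-f(0)|. \tag{3}$$
The inequality follows by comparing $z^*$ with $z=0$, which also gives $|z^*|\le|y-f(0)|$.

Let $p=\pi*\varphi$ and $V=-\log p$. Differentiation gives Tweedie's identities
$$\nabla V(y)=y-\mathbb E[X\mid Y=y],\qquad \nabla^2V(y)=I-\operatorname{Cov}(X\mid Y=y). \tag{4}$$
Since $\nabla V(Y)=\mathbb E[G\mid Y]$, Jensen's inequality yields
$$\mathbb E|\nabla V(Y)|^2\le d,\qquad \mathbb E|\nabla V(Y)|^4\le d(d+2). \tag{5}$$

Write $\operatorname{mmse}(\pi)$ for the Bayes risk. The excess risk of a potential is
$$\mathcal E_\pi(M):=\mathbb E|Y-\nabla M(Y)-X|^2-\operatorname{mmse}(\pi)=\int|\nabla M-\nabla V|^2p .$$
The quantities studied here are
$$\Delta(\pi):=\inf_f\mathcal E_\pi(M_f),\qquad \Delta_d:=\sup_{\pi\in\mathcal P_d}\Delta(\pi),$$
where the infimum runs over all $k\ge1$ and all continuous $f:\mathbb R^k\to\mathbb R^d$.

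## 3 The price of a continuous change of variables

### 3.1 Injective versus non-injective maps

For a regularizer $R$, write
$$M^R(y):=\inf_x\ \tfrac12|y-x|^2+R(x).$$
Then $M_f=M^{R_f}$, where $R_f(x):=\inf\{|z|^2/2:f(z)=x\}$. Call $R:\mathbb R^d\to(-\infty,\infty]$ *connected* if it is finite somewhere and all its sublevel sets are compact and connected. The regularizer $R_f$ is connected, because $\{R_f\le r^2/2\}=f(B_r)$. The first theorem shows that this is the only restriction that affects the risk.

**Theorem 3.1** (Equivalence of models). *For every $\pi\in\mathcal P_d$, each of the following equals $\Delta(\pi)$:*

- *(a) the infimum of $\mathcal E_\pi(M_f)$ over smooth diffeomorphisms $f$ of $\mathbb R^d$;*
- *(b) the infimum of $\mathcal E_\pi(M_f)$ over Sylvester NCoVs (2);*
- *(c) the infimum of $\mathcal E_\pi(M^R)$ over connected regularizers $R$.*

*Moreover, $\Delta(\pi)\le\mathcal E_\pi(M)$ for every coercive potential $M$ with exactly one local minimizer.*

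**Remark 3.2** (Role of non-injectivity). Dropping injectivity may help at a given width, or make training easier, as the experiments in [1] suggest. It does not lower the infimal risk.

### 3.2 The exact price for scalar tasks

Write $t_\pm=\max\{\pm t,0\}$.

**Theorem 3.3** (Scalar tasks). *For every $\pi\in\mathcal P_1$,*
$$\Delta(\pi)=\inf_{m\in\mathbb R}J(m),\qquad J(m):=\int_{-\infty}^m(V')_+^2\,p+\int_m^\infty(V')_-^2\,p .$$
*In particular, $\Delta(\pi)=0$ if and only if $p$ is unimodal. Furthermore, $\Delta_1=1/2$.*

The estimator $Y$, which uses no prior, has risk $1$. Continuity can thus cost half of that risk.

### 3.3 The sharp rate in high dimensions

**Theorem 3.4** (Sharp rate). *For every $d\ge1$,*
$$c\,\frac{\log^2(d+1)}{d}\le\Delta_d\le C\,\frac{\log^2(d+1)}{d}.$$
*More precisely, $\Delta_d\ge\epsilon_d$, where $\epsilon_d$ is the unique positive solution of*
$$\epsilon=\bar\Phi\Big(\sqrt{2+2\sqrt{d\epsilon}}\Big),$$
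*and $\epsilon_d\sim(\log d)^2/d$ as $d\to\infty$.*

**Remark 3.5** (Regularizers with one critical point). If $f$ is a diffeomorphism, then $R_f=|f^{-1}|^2/2$ is smooth and has a single critical point. Theorems 3.1 and 3.4 therefore show that the regularizer of [2], which may have arbitrarily many local minima, can be replaced by one of this kind at a total cost of $O((\log d)^2/d)$. No class of connected regularizers has a better worst-case rate.

**Remark 3.6** (Idea of the upper bound). All but one of the local minima of $V$ must be removed while barely changing $\nabla V$. First, $p$ is dominated at its modes by a maximum of weighted Gaussians, whose total weight is polynomial in $d$. Next, an interpolation opens a descent direction from each mode toward a Gaussian center. Finally, the centers are joined to one point by descending segments.

Dividing the potential by $1+\delta$ leaves room to narrow the Gaussians along these segments, which reduces their mass by a factor $e^{-\Omega(\delta d)}$. The division costs $O(\delta^2d)$, and $\delta\asymp(\log d)/d$ suffices to absorb the polynomial weight.

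**Remark 3.7** (Scope). The results concern exact minimizers of (1), population risk, unrestricted width, and a fixed number of samples per task. They make no claim about the few gradient steps used to approximate (1) in practice.

## 4 Comparison on product priors

One might expect the best $f$ to be one that generates the true prior. The scalar formula shows that the standard such map can be far from optimal, as can every convex regularizer.

**Corollary 4.1.** *Let $\nu\in\mathcal P_1$ have a positive density, suppose that $\nu*\varphi$ is not unimodal, and let $\pi=\nu^{\otimes d}$. Then each of the following has excess risk at least $d\,\Delta(\nu)>0$:*

- *(a) penalized least squares with any proper closed convex regularizer;*
- *(b) the estimator (1) with any continuous coordinatewise map. This includes the probability integral transform of [1, Theorem 3.1], for which $f(Z)\sim\pi$ exactly.*

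*Proof.* In both cases the potential $M$ is quasiconvex on every line parallel to a coordinate axis. In (a) it is convex. In (b) it is a sum of scalar potentials, each of which has intervals as sublevel sets by (7) below. Also, $\partial_iV$ depends only on $y_i$. Integrating $(\partial_iM-\partial_iV)^2$ over $y_i$ first therefore gives at least $\inf J=\Delta(\nu)$. Summing over $i$ completes the proof. ∎

The corollary applies to the toy prior $\nu=\frac12\mathcal N(-10,1)+\frac12\mathcal N(10,1)$ of [1, Appendix D.1]. For its $d$-fold product, the exact transform loses order $d$, while a Sylvester NCoV chosen for its risk loses only $O((\log d)^2/d)$.

## 5 Conclusions and outlook

On Gaussian location tasks, a continuous change of variables is not a universal learner in any fixed dimension. It becomes universal at the rate $(\log d)^2/d$, with or without injectivity. Questions left open include i) the limiting constant of $d\Delta_d/\log^2d$, if it exists; ii) the width needed to reach the rate; and iii) the corresponding price for other likelihoods.

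## References

[1] Y. Zhang, A. Sadeghi, and G. B. Giannakis. Meta-learning universal priors using non-injective change of variables. *NeurIPS*, 2024.

[2] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 59, 2011.

[3] M. Asim, M. Daniels, O. Leong, A. Ahmed, and P. Hand. Invertible generative models for inverse problems: mitigating representation error and dataset bias. *ICML*, 2020.

[4] S. Gunn, J. Cocola, O. De Candido, V. Chatziafratis, and P. Hand. Tunable latent generative priors for compressed sensing and inverse problems. arXiv:2603.07357, 2026.

[5] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[6] P. W. Michor and C. Vizman. $n$-transitivity of certain diffeomorphism groups. *Acta Math. Univ. Comenianae*, 63, 1994.

[7] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 2, 1989.

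[8] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4, 1979.

[9] A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[10] R. Cornish, A. Caterini, G. Deligiannidis, and A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.

[11] S. Pinilla, T. Mu, N. Bourne, and J. Thiyagalingam. Improved imaging by invex regularizers with global optima guarantees. *NeurIPS*, 2022.

[12] V. Nesterov, F. Arend Torres, M. Nagy-Huber, M. Samarin, and V. Roth. Learning invariances with generalised input-convex neural networks. arXiv:2204.07009, 2022.

[13] O. Leong, E. O'Reilly, Y. S. Soh, and V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597.

[14] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv preprint, 2024.

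[15] C. A. Rogers. A note on coverings. *Mathematika*, 4, 1957.

[16] M. Naszódi. On some covering problems in geometry. *Proc. Amer. Math. Soc.*, 144, 2016.

[17] S. Artstein-Avidan and B. A. Slomka. Functional covering numbers. *J. Geom. Anal.*, 31, 2021.

[18] J. F. Toland. Duality in nonconvex optimization. *J. Math. Anal. Appl.*, 66, 1978.

## A Proof of Theorem 3.1

**Lemma A.1.** *Let $f_n$ be continuous maps with $f_n(0)$ bounded. If $M_{f_n}\to M$ pointwise, then $\mathcal E_\pi(M_{f_n})\to\mathcal E_\pi(M)$.*

*Proof.* When finite convex functions converge pointwise to a finite limit, their gradients converge wherever they and the limit are all differentiable [5, Theorem 24.5]. Hence $\nabla M_{f_n}\to\nabla M$ a.e. Dominated convergence applies by (3) and (5). ∎

**Lemma A.2.** *Let $R$ be connected with $\min R=0$. There are smooth diffeomorphisms $g_n$ of $\mathbb R^d$ with $g_n(0)$ bounded and $M_{g_n}\to M^R$ pointwise.*

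*Proof.* Fix $n$. For $1\le i\le n^2$, let $r_i=i/n$ and $K_i=\{R\le r_i^2/2\}$. Let $O_i$ be the open $1/n$-neighborhood of $K_i$. The sets $O_i$ are connected and increasing. We construct $g=g_n$ such that, for all $i$,
$$g(B_{r_i})\subset O_i,\qquad \operatorname{dist}(x,g(B_{r_i}))\le1/n\quad\text{for all }x\in K_i. \tag{6}$$

If $d=1$, write $K_i=[\alpha_i,\beta_i]$. Any increasing smooth diffeomorphism with $g(-r_i)=\alpha_i-i/(2n^3)$ and $g(r_i)=\beta_i+i/(2n^3)$ satisfies (6).

Let $d\ge2$, and let $x_0$ minimize $R$. Choose pairwise disjoint finite sets $S_i\subset O_i\setminus\{x_0\}$ such that each point of $K_i$ is within $1/n$ of $S_i$. Let $T(z)=x_0+\varepsilon z$, with $\varepsilon>0$ so small that $T(B_n)$ lies in $O_1$ and misses every $S_i$. Put $D_i=T(B_{r_i})$ and $D_0=\{x_0\}$. The open set
$$\Omega_i=O_i\setminus\Big(D_{i-1}\cup\bigcup_{l>i}S_l\Big)$$
is connected, since $d\ge2$.

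On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points of any fixed length [6]. So there is a diffeomorphism $h_i$, compactly supported in $\Omega_i$, that sends $|S_i|$ points of $D_i\setminus D_{i-1}$ onto $S_i$. Set
$$g=h_1\circ\cdots\circ h_{n^2}\circ T.$$
The maps $h_l$ with $l>i$ fix $D_i$ pointwise, those with $l\le i$ preserve $O_i$, and those with $l<i$ fix $S_i$. Hence $S_i\subset g(B_{r_i})\subset O_i$, which proves (6).

The points $g_n(0)$ are bounded by (6). Fix $y$, and let $x$ attain $M^R(y)$. For large $n$, (6) gives a point $z$ with $|z|\le\sqrt{2R(x)}+1/n$ and $|g_n(z)-x|\le1/n$. Thus $\limsup M_{g_n}(y)\le M^R(y)$.

Conversely, let $z_n$ attain $M_{g_n}(y)$. Both $z_n$ and $g_n(z_n)$ are bounded. For large $n$, (6) places $g_n(z_n)$ within $1/n$ of a point at which $R\le(|z_n|+1/n)^2/2$. Thus $\liminf M_{g_n}(y)\ge M^R(y)$. ∎

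**Lemma A.3.** *A coercive potential $M$ with exactly one local minimizer equals $M^R$ for a connected $R$.*

*Proof.* Put $\psi=|\cdot|^2/2-M$, let $\psi^*$ be its convex conjugate, and set
$$R(x)=\psi^*(x)-\tfrac12|x|^2=\sup_y\big[M(y)-\tfrac12|y-x|^2\big].$$
Then $R$ is lower semicontinuous and $R\ge M$, so its sublevel sets are compact. By Fenchel duality, $M^R=M$, and the set of points attaining $M^R(y)$ is $\partial\psi(y)$.

Let $x$ be a local minimizer of $R$ with $R(x)<\infty$. It is a strict local minimizer of the convex function $R(\cdot)+|x-\cdot|^2/2$, and hence its only minimizer. Therefore $\partial\psi(x)=\{x\}$ and $M(x)=R(x)$. By upper semicontinuity of $\partial\psi$, every $x'\in\partial\psi(y)$ is near $x$ when $y$ is near $x$. For such $y$,
$$M(y)\ge R(x')\ge R(x)=M(x).$$
So $x$ is a local minimizer of $M$.

Suppose that a sublevel set of $R$ splits into two disjoint nonempty compact sets. Minimizing $R$ on each gives two distinct local minimizers of $R$, and hence of $M$. This is a contradiction. ∎

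*Proof of Theorem 3.1.* Additive constants do not affect $\mathcal E_\pi$. By Lemmas A.1 and A.2, the infimum in (a) is at most that in (c). The latter is at most $\Delta(\pi)$ because every $R_f$ is connected, and $\Delta(\pi)$ is at most the infimum in (a) by definition. So all three agree.

One-hidden-layer networks with a continuous sigmoidal activation are uniformly dense in the continuous functions on every cube [7]. Given a diffeomorphism $g$, applying this to the coordinates of $g(z)-z$ gives Sylvester NCoVs $f_n\to g$ locally uniformly. For each $y$ the minimizers in (1) stay bounded, so $M_{f_n}\to M_g$ pointwise. Lemma A.1 now gives (b). The last assertion follows from (c) and Lemma A.3. ∎

## B Proof of Theorem 3.3

Two observations serve both this proof and the next. First, for every continuous $f$ and $t\ge0$, the set
$$\{M_f\le t\}=\bigcup_{|z|^2\le2t}\Big(f(z)+B_{\sqrt{2t-|z|^2}}\Big) \tag{7}$$
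is compact and connected. Indeed, it is a union of balls whose centers form a connected set.

Second, let $\pi_{n,L}$ be uniform on the points $x_i=iLu$, $1\le i\le n$, and put $G_1=\langle G,u\rangle$. The atom nearest to $Y$ is correct when $|G_1|<L/2$, and its error is always at most $2|G_1|$. Hence
$$\operatorname{mmse}(\pi_{n,L})\le4\,\mathbb E\big[G_1^2;\,|G_1|\ge L/2\big]\longrightarrow0\qquad(L\to\infty). \tag{8}$$

*Proof of Theorem 3.3.* By (7), $M_f$ is nonincreasing to the left of a minimizer $m$ and nondecreasing to its right. So $(M_f'-V')^2$ is at least $(V')_+^2$ on the left and $(V')_-^2$ on the right. This gives $\Delta(\pi)\ge\inf J$.

For the converse, note that $J'=V'|V'|p$, and that $V\to\infty$ at both ends of the line. If $V'(m)<0$, moving $m$ right to the first zero of $V'$ decreases $J$. If $V'(m)>0$, the same holds on moving left. It therefore suffices to consider $m$ with $V'(m)=0$.

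Define $M$ by $M'=\min\{V',0\}$ on $(-\infty,m]$ and $M'=\max\{V',0\}$ on $[m,\infty)$. Then $M'$ is locally Lipschitz and $M''\le1$ a.e., so $M$ is a potential. Also $\mathcal E_\pi(M)=J(m)$. For $0<\varepsilon<1$, the potential $(1-\varepsilon)M+\varepsilon(y-m)^2/2$ is coercive and has the single local minimizer $m$. Applying Theorem 3.1 and letting $\varepsilon\to0$ gives $\Delta(\pi)\le J(m)$.

The function $J$ extends continuously to $[-\infty,\infty]$, with positive values at both ends. Thus $\inf J=0$ exactly when $J$ vanishes at a finite point, that is, when $p$ is unimodal. By (5),
$$J(-\infty)+J(\infty)=\int(V')^2p\le1,$$
so $\Delta_1\le1/2$.

For sharpness, take $\pi_{n,L}$ and any $f$, and let $m$ minimize $M_f$. By (3), $\hat x_f(y)\ge y$ for a.e. $y<m$, and $\hat x_f(y)\le y$ for a.e. $y>m$. At least $n-1$ atoms are at distance at least $L/2$ from $m$. At each of them the risk is at least $\mathbb E[G^2;\,0<G<L/2]$. Letting $n,L\to\infty$ and using (8) gives $\Delta_1\ge1/2$. ∎

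## C Proof of Theorem 3.4

### C.1 The lower bound

With $x=\sqrt{d\epsilon}$, the equation defining $\epsilon_d$ reads
$$x^2\big/\bar\Phi\big(\sqrt{2+2x}\big)=d.$$
The left side increases from $0$ to $\infty$, and its logarithm is asymptotic to $x$. So $\epsilon_d$ is well defined and positive, and $\epsilon_d\sim(\log d)^2/d$. In particular, $\epsilon_d\ge c\log^2(d+1)/d$ for all $d$.

Put $\ell=(2+2\sqrt{d\epsilon_d})^{1/2}$, and take the prior $\pi_{n,L}$ with $L\ge\ell$. Fix $f$, and let $i_0$ minimize $M_f(x_i)$ over $i$. For $i\ne i_0$, define
$$\psi(\xi)=\tfrac12|\xi|^2-M_f(x_i+\xi)+M_f(x_i).$$
This function is convex and vanishes at $0$. By (3), the risk at $x_i$ is $e_i=\mathbb E|\nabla\psi(G)|^2$. Convexity gives $\psi(\xi)\le\langle\nabla\psi(\xi),\xi\rangle$. The Cauchy–Schwarz and Gaussian Poincaré inequalities then give
$$\mathbb E\psi(G)\le\sqrt{de_i},\qquad \operatorname{Var}\psi(G)\le e_i. \tag{9}$$

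The connected set $\{M_f\le M_f(x_i)\}$ contains $x_i$ and $x_{i_0}$. It therefore contains a point $x_i+v$ with $|v|=\ell$, and there $\psi(v)\ge\ell^2/2$. If $\zeta\in\partial\psi(v)$, then $\psi\ge\ell^2/2$ on $\{\xi:\langle\zeta,\xi-v\rangle\ge0\}$. This set has Gaussian measure at least $\bar\Phi(\ell)=\epsilon_d$.

If $e_i<\epsilon_d$, then (9) and Chebyshev's inequality give
$$\epsilon_d\le\mathbb P\big(\psi(G)\ge1+\sqrt{d\epsilon_d}\big)\le\mathbb P\big(\psi(G)-\mathbb E\psi(G)\ge1\big)\le e_i,$$
which is a contradiction. Hence
$$\Delta(\pi_{n,L})\ge(1-1/n)\epsilon_d-\operatorname{mmse}(\pi_{n,L}).$$
By (8), $\Delta_d\ge\epsilon_d$.

### C.2 A covering lemma

Until Section C.5, assume that $\pi$ is supported in $B_L$, with $L\ge1$. No constant will depend on $L$. Define the compact set
$$\Gamma=\big\{y:\ \mathbb E[\,|X-y|^2\mid Y=y\,]\le2d\big\}.$$
For $0\le\tau\le1$, it contains every local minimizer of $V-\tau\langle u,\cdot\rangle$. Indeed, at such a point (4) shows that the posterior mean is at distance $\tau$ from $y$, and that the posterior covariance is at most $I$.

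**Lemma C.1.** *There are finitely many $a_j\in B_L$ and $w_j>0$ such that*
$$W:=\sum_jw_j\le Cd^3,\qquad \max_jw_j\varphi(y-a_j)>p(y)\quad\text{for all }y\in\Gamma.$$

*Proof.* We use the following theorem of Chvátal [8]. Consider a family of subsets $S$ of a finite set, each with at most $m$ elements and a cost $c(S)>0$. If numbers $x(S)\ge0$ satisfy $\sum_{S\ni y}x(S)\ge1$ for every element $y$, then some subfamily covers all elements at cost at most $(1+\log m)\sum_Sc(S)x(S)$.

On $\Gamma$ we have $|\nabla V|\le\sqrt{2d}$, and $\nabla^2V\preceq I$ everywhere. Expanding from each endpoint gives
$$|V(y)-V(y')|\le\sqrt{2d}\,|y-y'|+\tfrac12|y-y'|^2\qquad(y,y'\in\Gamma). \tag{10}$$
Let $\Lambda$ be a maximal $d^{-1/2}$-separated subset of $\Gamma$. For $a\in B_L$ and $w>0$, put
$$S(a,w)=\big\{y\in\Lambda:\ |y-a|\le2\sqrt d,\ \ p(y)\le w\varphi(y-a)\le2p(y)\big\}.$$
Comparing volumes shows that $|S(a,w)|\le(1+4d)^d$.

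Consider the measure $\lambda(da,dw)=4\pi(da)\,dw/w^2$. For $y\in\Lambda$, integration over $w$ and Markov's inequality give
$$\lambda\{(a,w):y\in S(a,w)\}=2\,\mathbb P\big(|X-y|\le2\sqrt d\mid Y=y\big)\ge1.$$

Now fix $a$. Among points of $\Lambda$ within $2\sqrt d$ of $a$, the value of $V$ varies by less than $14d$, by (10). The value of $|y-a|^2/2$ varies by at most $2d$. So the values of $\log w$ for which $S(a,w)\ne\emptyset$ lie in an interval of length $17d$. Hence
$$\int_{S(a,w)\ne\emptyset}w\,d\lambda\le68d.$$

For each nonempty set $S$ that occurs, let $x(S)$ be the $\lambda$-measure of the pairs $(a,w)$ producing it. Let $c(S)>0$ be the infimum of $w$ over those pairs. Chvátal's theorem gives a cover of $\Lambda$ of cost at most
$$68d\,\big(1+d\log(1+4d)\big)\le Cd^3.$$
Represent each chosen set $S$ by a pair $(a_j,w_j')$ with $w_j'\le2c(S)$.

Given $y\in\Gamma$, choose $y'\in\Lambda$ within $d^{-1/2}$ of $y$, and $j$ with $y'\in S(a_j,w_j')$. Then $\varphi(y-a_j)\ge e^{-5/2}\varphi(y'-a_j)$, and $p(y')\ge e^{-2}p(y)$ by (10). The weights $w_j=e^5w_j'$ have the required properties. ∎

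### C.3 A potential with one local minimizer

Set
$$\tau=\frac1d,\qquad \kappa=8\log d,\qquad \delta=\frac{100\log d}{d},\qquad \omega(t)=\min\{t^2/2,\ \delta\}.$$
Assume that $d$ exceeds a sufficiently large absolute constant. In particular, $\delta\le1/2$. With $a_j,w_j$ from Lemma C.1, put $q_j(y)=w_j\varphi(y-a_j)$ and $b_j=a_j+\tau u$, and define
$$U(y)=V(y)-\tau\langle u,y\rangle,\qquad A_j(y)=-\log q_j(y)-\tau\langle u,y\rangle .$$
Then $A_j(y)$ equals $|y-b_j|^2/2$ plus a constant, and $U-A_j=\log(q_j/p)$.

Let $o=6Lu$ and $v_j=o-b_j$. Since $|b_j|\le2L$,
$$\langle u,v_j\rangle\ge4L\ge|v_j|/2. \tag{11}$$
For $s,t\in[0,1]$, define the *pieces*
$$F_{j,t}(y)=(1-t)U(y)+tA_j(y)+\tfrac12\omega(t)|y-b_j|^2,$$
$$H_{j,s}(y)=F_{j,1}(y-sv_j)-\tfrac12\tau s\langle u,v_j\rangle .$$
Note that $F_{j,0}=U$ and $H_{j,0}=F_{j,1}$. Let $N$ be the pointwise minimum of all pieces, and put
$$M=\frac{N}{1+\delta}.$$
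A piece is *active* at $y$ if it attains $N(y)$.

Every piece has Hessian at most $(1+\delta)I$, so $M$ is a potential. It is coercive because $U$ and the finitely many $A_j$ are coercive. Differentiating the pieces also gives
$$|\nabla M(y)|\le|y|+6L\qquad\text{a.e.} \tag{12}$$

**Lemma C.2.** *The only local minimizer of $M$ is $o$.*

*Proof.* A minimizer exists by coercivity. Let $y$ be any local minimizer of $N$. An active piece is then locally minimal jointly in $y$ and in its parameter $t$ or $s$.

*The piece $U$ is not active.* Otherwise $y$ is a local minimizer of $U$, so $y\in\Gamma$. By Lemma C.1, $A_j(y)<U(y)$ for some $j$. For small $t>0$,
$$F_{j,t}(y)=U(y)-t\big(U(y)-A_j(y)\big)+O(t^2)<U(y),$$
which contradicts activity. Thus $N(y)<U(y)$.

*No $F_{j,t}$ with $0<t<1$ is active.* Suppose that one is, and put $h=U(y)-A_j(y)$ and $e=y-b_j$. From $F_{j,t}(y)<U(y)$ we get $h>0$. If $t^2/2\ge\delta$, then $F_{j,1}(y)=F_{j,t}(y)-(1-t)h<N(y)$, which is impossible. So $\omega$ is quadratic near $t$, and the first-order conditions are
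$$\tfrac t2|e|^2=h,\qquad (1-t)\nabla U(y)+\big(t+\tfrac{t^2}2\big)e=0 .$$
Hence $e\ne0$, and $\nabla U(y)=-\beta e$ for some $\beta>0$. The second derivatives satisfy
$$\nabla_y^2F_{j,t}\preceq(1+\delta)I,\qquad \partial_t\nabla_yF_{j,t}=(1+t+\beta)e,\qquad \partial_t^2F_{j,t}=\tfrac12|e|^2 .$$
The second derivative in the direction $(-e,1)$ is therefore at most
$$\big(1+\delta-2(1+t+\beta)+\tfrac12\big)|e|^2<0,$$
which contradicts joint local minimality.

It follows that some $H_{j,s}$ is active. If $s<1$, moving $(y,s)$ in the direction $(v_j,1)$ strictly decreases it, by (11). So $s=1$. Since $H_{j,1}$ is a strictly convex quadratic centered at $o$, we conclude that $y=o$. ∎

### C.4 The excess risk of this potential

**Lemma C.3.** $\mathcal E_\pi(M)\le C(\log d)^2/d$.

*Proof.* For a.e. $y$, the gradient of $N$ equals that of every active piece. If $F_{j,t}$ is active and $e=y-b_j$, then
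$$\nabla N-\nabla V=-t\nabla V-(1-t)\tau u+(t+\omega(t))e. \tag{13}$$
Moreover, the inequality $F_{j,t}(y)\le U(y)$ reads
$$\tfrac12\omega(t)|e|^2\le t\log\big(q_j(y)/p(y)\big). \tag{14}$$

We set aside two kinds of exceptional points. Let $\mathcal F_j$ be the set of $y$ at which $F_{j,t}$ is active for some $t>0$, and either $q_j(y)>e^\kappa p(y)$ or $|y-b_j|^2<d/4$. Let $\mathcal H_j$ be the set of $y$ at which $H_{j,s}$ is active for some $s$. Let $\mathcal B=\bigcup_j(\mathcal F_j\cup\mathcal H_j)$.

*Outside $\mathcal B$.* Some $F_{j,t}$ is active. If $t>0$, then (14) gives $\omega(t)\le8\kappa/d<\delta$. So $\omega(t)=t^2/2$, and (14) gives $t\le4\kappa/|e|^2$. Consequently,
$$t\le\frac{16\kappa}d,\qquad (t+\omega(t))|e|\le\frac{16\kappa}{\sqrt d}.$$
These bounds also hold when $t=0$. By (13),
$$|\nabla M-\nabla V|\le|\nabla N-\nabla V|+\delta|\nabla V|\le\Big(\delta+\frac{16\kappa}d\Big)|\nabla V|+\tau+\frac{16\kappa}{\sqrt d}.$$
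By (5), the complement of $\mathcal B$ contributes at most $C(\log d)^2/d$ to $\mathcal E_\pi(M)$.

*On $\mathcal F_j$.* Here $p\le q_j$, by (14). Treating the two alternatives in the definition separately gives
$$\sum_j\int_{\mathcal F_j}(1+|y-b_j|^2)\,p\le W\Big[e^{-\kappa}(d+2)+(1+d)\,\mathbb P\big(|G-\tau u|^2<d/4\big)\Big]\le Cd^{-4}. \tag{15}$$
The last step uses that the probability is exponentially small in $d$. On $\mathcal F_j$, (13) also gives
$$|\nabla M|\le|\nabla V|+1+2|y-b_j|. \tag{16}$$

*On $\mathcal H_j$.* Let $H_{j,s}$ be active, and put $\xi=y-b_j-sv_j$ and $\ell=s|v_j|$. Then $\nabla M(y)=\xi$. The inequality $H_{j,s}(y)\le U(y)$, together with (11), gives
$$p(y)\le w_j\,\varphi(\xi+\tau u)\exp\big(-\delta|\xi|^2/2-\tau\ell/4\big).$$
We use the elementary bounds
$$\varphi(\xi+\tau u)\le\varphi(\xi)e^{\tau|\xi|},\qquad \tau|\xi|\le\frac{\delta|\xi|^2}8+\frac{2\tau^2}\delta,\qquad 1+|\xi|^2\le\frac8\delta e^{\delta|\xi|^2/8}.$$
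They yield
$$(1+|\nabla M(y)|^2)\,p(y)\le C\delta^{-1}w_j\,\varphi(\xi)\exp\big(-\delta|\xi|^2/4-\tau\ell/4\big).$$

Write $y-b_j=(x,y_\perp)$, with the first coordinate along $v_j$, so that $\xi=(x-\ell,y_\perp)$. For every $\ell\ge0$,
$$\frac{(x-\ell)^2}2+\frac{\tau\ell}4\ge\frac{\tau|x|}4-\frac{\tau^2}{32}.$$
This removes the dependence on $\ell$. Integrating over $x$ and $y_\perp$ gives
$$\sum_j\int_{\mathcal H_j}(1+|\nabla M|^2)\,p\le\frac{CW}{\delta\tau}\Big(1+\frac\delta2\Big)^{-(d-1)/2}\le Cd^{-15}. \tag{17}$$
Here $W/(\delta\tau)\le Cd^5$, and $\frac{d-1}2\log(1+\delta/2)\ge20\log d$ for large $d$.

*Total on $\mathcal B$.* By (15) and (17), $\mathbb P(Y\in\mathcal B)\le Cd^{-4}$. The Cauchy–Schwarz inequality and (5) then give $\int_{\mathcal B}|\nabla V|^2p\le C/d$. Combining this with (15)–(17) gives $\int_{\mathcal B}|\nabla M|^2p\le C/d$. So $\mathcal B$ contributes at most $C/d$. ∎

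### C.5 Completion of the proof

Let $\pi\in\mathcal P_d$ be arbitrary, with $d$ large. For large $L$, let $\pi_L$ be $\pi$ conditioned on $B_L$, and let $M$ be the potential constructed for $\pi_L$. On the event $|X|>L$, (12) bounds the error of $Y-\nabla M(Y)$ by $2|G|+7|X|$. Also, $\pi(B_L)\operatorname{mmse}(\pi_L)\le\operatorname{mmse}(\pi)$. Theorem 3.1 and Lemmas C.2 and C.3 therefore give
$$\Delta(\pi)\le\mathcal E_\pi(M)\le C\frac{(\log d)^2}d+\mathbb E\big[(2|G|+7|X|)^2;\ |X|>L\big].$$
The last term vanishes as $L\to\infty$.

For the finitely many remaining dimensions, take $f(z)=rz$, so that $\nabla M_f(y)=y/(1+r^2)$. Letting $r\to\infty$ gives $\Delta(\pi)\le\mathbb E|\nabla V(Y)|^2\le d$. Enlarging $C$ completes the proof. ∎

## D Additional related works and comparisons

**Latent estimation.** The objective (1) appears in the literature on generative priors [9, 3]. Topological obstacles to fitting distributions with bi-Lipschitz flows are studied in [10]. The lower bounds here concern estimation risk, and require neither a Lipschitz bound nor injectivity.

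**Shape-constrained regularizers.** Invex regularizers, whose critical points are all global minima, were proposed for imaging in [11]. Nesterov et al. [12] compose convex functions with diffeomorphisms to obtain connected level sets, and observe a poor fit to a bimodal target in the plane. Leong et al. [13] find optimal star-body regularizers under a different criterion. To our knowledge, the worst-case excess Bayes risk of connected regularizers had not been determined. Theorem 3.3 is a projection onto unimodal shapes in Fisher divergence, whose log-concave counterpart is studied in [14].

**Proof techniques.** Lemma C.1 follows the approach of rounding a fractional cover, used in [16] to prove bounds of Rogers' type [15]. Covers of one function by weighted translates of another are studied in [17]. The version needed here dominates by a maximum, keeps the Gaussian kernel unchanged, and has a bound independent of the size of the support. The passage between local minimizers in Lemma A.3 is a standard use of duality for differences of convex functions [18].
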